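# A Converse Scalarization Theorem for Vector Variational Inequalities with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Konnov's scalarization theorem, the solution set of a vector variational inequality with $m$ criteria is a union of sets $S(\lambda)$ indexed by weight vectors. We determine which mappings $S$ occur for problems in Hilbert spaces. If auxiliary variables vanishing at all solutions are allowed, a mapping with nonempty values comes from a monotone problem if and only if its graph is defined by biaffine inequalities. One fixed affine operator produces all these mappings. Up to a homeomorphism of the solution set, continuous strictly monotone problems on compact convex sets produce exactly the continuous mappings with convex fibres. For each $m\geqslant4$, this last statement fails in finite dimensions, and the dimension needed to prescribe $k$ nontrivial fibres has exact order $k$. We apply the constructions to vector network and migration equilibria.

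**Mathematics Subject Classifications.** 49J40, 47H05, 90C29, 90C31.

**Key words:** Inverse problems, monotone mappings, scalarization, vector network equilibria, vector variational inequalities.

## 1. Introduction

Konnov [13] proved that a vector variational inequality is equivalent to one scalar variational inequality whose cost mapping is the convex hull of the criteria. Its solutions are therefore those of the scalar problems obtained by weighting the criteria. Much of what is known about solution sets, in particular about their connectedness, comes from the dependence of these solutions on the weights; see e.g. [10, 15, 19]. For one monotone criterion, the possible solution sets are the closed convex sets. We address the corresponding question for several criteria: *which dependences of the solutions on the weights are possible?*

The closest results we know of concern optimization. The weights leading to a given solution form a convex set, but this condition is far from sufficient. With finitely many alternatives, the weight sets must form a power diagram [14], which a convex partition need not do [4]. Inverse parametric programming [5] realizes arbitrary continuous mappings, but there the parameter need not enter as a weight.

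We give two answers. The first describes the solution mappings of monotone problems exactly, up to auxiliary variables that vanish at all solutions, provided each weighted problem is solvable (Theorem 1). In this sense set-valuedness, nonlinearity and pseudomonotonicity add nothing to the affine monotone case. The second answer disregards the geometry of the solution set. Then convexity of the weight sets is the only restriction besides continuity, even under strict monotonicity (Theorems 2 and 3). For strictly monotone problems with at least four criteria this requires infinite dimension, and we find the dimension needed for finitely many nontrivial weight sets up to a factor depending on $m$ (Theorem 4). The last section treats the equilibrium models of [13].

## 2. Solution Mappings of Monotone Problems

Let $X$ be a real Hilbert space and $K\subseteq X$ a nonempty closed convex set. Let $T_i:K\to2^X$, $i=1,\dots,m$, have nonempty, convex and weakly compact values. The *vector variational inequality* (VVI) asks for $x\in K$ such that

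$$\forall y\in K\ \ \exists (t_1,\dots,t_m)\in\prod_iT_i(x):\quad(\langle t_i,y-x\rangle)_{i=1}^m\notin-\operatorname{int}R^m_+.\tag{1}$$

Set $e=(1,\dots,1)$ and $\Delta=\{\lambda\in R^m_+\mid\langle e,\lambda\rangle=1\}$. Every affine function on $\Delta$ has the form $\langle c,\cdot\rangle$. For $\lambda\in\Delta$, put $T_\lambda=\sum_i\lambda_iT_i$ and

$$S(\lambda)=\{x\in K\mid\exists t\in T_\lambda(x):\ \langle t,y-x\rangle\geqslant0\ \ \forall y\in K\}.$$

We call $S$ the *solution mapping* of the VVI.

**PROPOSITION 1** ([13, Theorem 1]). *A point $x\in K$ solves* (1) *if and only if some $t\in\operatorname{conv}\bigcup_iT_i(x)$ satisfies $\langle t,y-x\rangle\geqslant0$ for all $y\in K$.*

Since the sets $T_i(x)$ are convex, the solution set of (1) is $\bigcup_\lambda S(\lambda)$, and each *weight set* $\{\lambda\mid x\in S(\lambda)\}$ is convex.

We always assume that, for $x,y\in K$ and each $i$, the function

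$$\tau\mapsto\max\{\langle t,y-x\rangle\mid t\in T_i(x+\tau(y-x))\},\qquad\tau\in[0,1],\tag{2}$$

is upper semicontinuous at $0$. The VVI is *monotone* if each $T_i$ is monotone. It is *pseudomonotone* if each $T_\lambda$ is, that is, if $\langle t,y-x\rangle\geqslant0$ for some $t\in T_\lambda(x)$ implies $\langle s,y-x\rangle\geqslant0$ for all $s\in T_\lambda(y)$. Monotone problems are pseudomonotone.

A *biaffine function* on $\Delta\times X$ is a function

$$b_y(\lambda,x)=\sum_i\lambda_i(\langle p_i,x\rangle+\alpha_i),\qquad y=(p_i,\alpha_i)_{i=1}^m\in(X\times R)^m.$$

We call $\Gamma\subseteq\Delta\times X$ *polyconvex* if it is the solution set of a family of non-strict biaffine inequalities, and we write $\Gamma(\lambda)=\{x\mid(\lambda,x)\in\Gamma\}$. The term is borrowed from Ball [6]; related strengthenings of separate convexity appear in [3]. The next statement is Minty's classical lemma, read with $\lambda$ as a variable.

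**LEMMA 1.** *The solution mapping of a pseudomonotone VVI has a polyconvex graph.*

*Proof.* We claim that $x\in S(\lambda)$ if and only if $x\in K$ and

$$\sum_i\lambda_i\langle s_i,y-x\rangle\geqslant0\qquad\forall y\in K,\ \ \forall s_i\in T_i(y).\tag{3}$$

Necessity follows from pseudomonotonicity. Conversely, apply (3) at $x+\tau(y-x)$, divide by $\tau$, and let $\tau\downarrow0$ in (2). This gives, for each $y\in K$, some $t\in T_\lambda(x)$ with $\langle t,y-x\rangle\geqslant0$. Proposition 1 for the single criterion $T_\lambda$ yields $x\in S(\lambda)$.

The inequalities (3) are biaffine in $(\lambda,x)$, and $K$ is an intersection of closed half-spaces. □

For the converse, let $Y_0=(X\times R)^m$ and let $E_i:X\times R\to Y_0$ be the inclusion of the $i$th factor. Define affine mappings on $X\times Y_0$ by

$$U_i(x,y)=\bigl(p_i,\ y-E_i(x,1)\bigr),\qquad y=(p_j,\alpha_j)_{j=1}^m.$$

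They depend only on $X$ and $m$. The mapping $U_\lambda$ is the saddle operator of the quadratic penalty Lagrangian $b_y(\lambda,x)-\|y\|^2/2$. Each $U_i$ is monotone, because

$$\langle U_i(x,y)-U_i(x',y'),(x-x',y-y')\rangle=\|y-y'\|^2.\tag{4}$$

**THEOREM 1.** *Let $\Gamma\subseteq\Delta\times X$ satisfy $\Gamma(\lambda)\neq\emptyset$ for all $\lambda\in\Delta$. The following assertions are equivalent.*

(a) *For some Hilbert space $Y$, a pseudomonotone VVI in $X\times Y$ has the solution mapping $S(\lambda)=\Gamma(\lambda)\times\{0\}$.*

(b) *$\Gamma$ is polyconvex.*

(c) *For some closed convex $K\subseteq X\times Y_0$, the VVI with the mappings $U_1,\dots,U_m$ has the solution mapping $S(\lambda)=\Gamma(\lambda)\times\{0\}$.*

*If $X=R^n$ and $\Gamma$ is compact, they are also equivalent to:*

(d) *A convex combination $(\lambda,x)=\sum_rw_r(\lambda^r,x^r)$ of points of $\Gamma$ belongs to $\Gamma$ whenever $\sum_rw_r(\lambda^r-\lambda)(x^r-x)^\top=0$.*

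*Proof.* Clearly (c) implies (a). If (a) holds, apply Lemma 1 and restrict the resulting inequalities to $X\times\{0\}$ to obtain (b).

Suppose (b) holds. Let $B$ be the closed convex cone of all $y\in Y_0$ with $b_y\leqslant0$ on $\Gamma$, and set $K=X\times B$. We have

$$\langle U_\lambda(x,0),(x'-x,y')\rangle=-b_{y'}(\lambda,x).$$

Thus $(x,0)\in S(\lambda)$ if and only if $b_{y'}(\lambda,x)\leqslant0$ for all $y'\in B$. By (b), this means $x\in\Gamma(\lambda)$.

Now let $(x,y)\in S(\lambda)$ and choose $x^\circ\in\Gamma(\lambda)$. Test the inequality of each of the solutions $(x,y)$ and $(x^\circ,0)$ at the other one, and add. By (4), $\|y\|^2\leqslant0$. This proves (c).

Finally, let $X=R^n$ and let $\Gamma$ be compact. The biaffine functions are exactly the affine functions of the matrix $\theta(\lambda,x)=\lambda(x,1)^\top$. As $\operatorname{conv}\theta(\Gamma)$ is compact, the separation theorem shows that (b) is equivalent to

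$$\theta(\lambda,x)\in\operatorname{conv}\theta(\Gamma)\ \Longrightarrow\ (\lambda,x)\in\Gamma.$$

Consider an equality $\theta(\lambda,x)=\sum_rw_r\theta(\lambda^r,x^r)$. Its last column says that $\lambda=\sum_rw_r\lambda^r$, and the sum of its rows says that $x=\sum_rw_rx^r$. Given these, the equality is equivalent to the covariance condition in (d). □

**COROLLARY 1.** *Suppose a pseudomonotone VVI in $R^n$ has $S(\lambda)\neq\emptyset$ for all $\lambda$. Then the affine monotone mappings $U_i$, on a suitable closed convex subset of $R^{n+m(n+1)}$, have the solution mapping $S(\lambda)\times\{0\}$.*

All the data of the original problem have moved into the feasible set. This is an existence statement. For scalar monotone problems with a given conic representation, a computable reduction to conic programming is given in [11].

**REMARK 1.** Polyconvexity is stronger than convexity of the values and of the weight sets. Let $m=2$ and $\lambda=(1-\tau,\tau)$. Suppose that solutions $x^0,\dots,x^3$ for $\tau=0,\frac13,\frac23,1$ satisfy $x^1-x^2=3(x^3-x^0)$. By (d), their arithmetic mean is a solution for $\tau=\frac12$. An injective continuous path in the plane need not have this property.

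**REMARK 2.** For monotone problems the auxiliary variables cannot be omitted. The inequalities $0\leqslant x\leqslant1$, $x(\tau-\frac13)\geqslant0$ and $(1-x)(\frac23-\tau)\geqslant0$ define a polyconvex set with nonempty sections. Suppose it came from a monotone VVI in $R$. Take $x\in(0,1)$ at which $T_1$ and $T_2$ are single-valued. Two different weighted sums vanish at $x$, so $T_1(x)=T_2(x)=0$. Then $x$ is a solution for $\tau=0$, a contradiction.

For continuous single-valued mappings on a compact $K$, monotone or not, the weight sets are convex, cover $\Delta$, and have a closed graph. We now show that monotonicity forbids no such family.

**THEOREM 2.** *Let $P$ be a compact metric space. Let $\Lambda:P\to2^\Delta$ have a closed graph and convex values covering $\Delta$. Then there are an affine monotone VVI in a Hilbert space and a topological embedding $z$ of $P$ into that space such that*

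$$z(p)\in S(\lambda)\iff\lambda\in\Lambda(p),$$

*and $S(\lambda)$ is the closed convex hull of these points $z(p)$.*

*Proof.* Enumerate the rational vectors $c^k\in R^m$. The sets

$$O_k=\{p\mid\langle c^k,\lambda\rangle>0\ \ \forall\lambda\in\Lambda(p)\}$$

are open. Choose continuous $u_k:P\to[0,1]$ that are positive exactly on $O_k$. Include them in a sequence of continuous functions $\varphi_n:P\to[0,1]$ with dense span in $C(P)$, and put $z=(2^{-n}\varphi_n)_n:P\to\ell_2$.

A probability measure $\nu$ on $P$ is determined by $\int z\,d\nu$, and these barycentres form a compact convex set. Let $\Gamma$ consist of the pairs $(\lambda,\int z\,d\nu)$ satisfying

$$\langle c^k,\lambda\rangle\int u_k\,d\nu\geqslant0\qquad\text{for all }k.$$

This set is polyconvex. By strict separation, the union of the $O_k$ with $\langle c^k,\lambda\rangle<0$ is $\{p\mid\lambda\notin\Lambda(p)\}$. Hence the inequalities say that $\nu$ is concentrated on the nonempty compact set $\{p\mid\lambda\in\Lambda(p)\}$. Apply Theorem 1 and identify $z(p)$ with $(z(p),0)$. □

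## 3. Strictly Monotone Problems

From now on the mappings $T_i$ are single-valued. We call a VVI continuous, Lipschitz, strictly monotone or strongly monotone if every $T_i$ has this property.

If $K$ is compact and the VVI is continuous and strictly monotone, then $S(\lambda)$ is a single point $f(\lambda)$. The mapping $f$ has a closed graph, so it is continuous. Its fibres are the weight sets, so they are convex. To prove the converse, we define the $T_i$ on the intended solution set and then extend them.

**PROPOSITION 2** (Kirszbraun–Valentine [17]). *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

The next proof combines Minty's change of variables [16] with an averaging of locally constant extensions. The latter idea is used by Guéritaud and Kassel [9].

**LEMMA 2.** *Let $Z$ be a nonempty compact subset of a separable Hilbert space $X$. Every continuous strictly monotone $A:Z\to X$ has a continuous strictly monotone extension to $X$. If $A$ is Lipschitz and strongly monotone, it has an extension with these two properties.*

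*Proof.* On the compact set $W=\{z+Az\mid z\in Z\}$ define $g(z+Az)=z-Az$. Strict monotonicity shows that $g$ is well defined and that

$$\|g(w)-g(w')\|<\|w-w'\|\qquad(w\neq w').\tag{5}$$

The closed convex hull $D$ of $g(W)$ is compact.

Fix $p\notin W$. For $q\in D$ and a probability measure $\nu$ on $W$, put

$$\Phi(q,\nu)=\int\bigl(\|q-g(w)\|^2-\|p-w\|^2\bigr)\,d\nu(w).$$

At $q=\int g\,d\nu$ this equals

$$\frac12\iint\bigl(\|g(w)-g(w')\|^2-\|w-w'\|^2\bigr)\,d\nu\,d\nu-\Bigl\|p-\int w\,d\nu\Bigr\|^2.$$

This number is negative: use (5) if $\nu$ is not a point mass, and $p\notin W$ if it is. The function $\min_q\Phi(q,\nu)$ is upper semicontinuous on the weak* compact set of probability measures, so its supremum is negative.

The function $\Phi$ is continuous and convex in $q\in D$ and affine in $\nu$. Kneser's minimax theorem [12], as stated in [13, Proposition 1], therefore gives $\min_q\sup_\nu\Phi<0$. Hence there are $q\in D$ and $r>0$ with

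$$\|q-g(w)\|\leqslant\|p-w\|-r\qquad\forall w\in W.$$

Extending $g$ by the constant $q$ on the open ball of radius $r$ about $p$ keeps it nonexpansive. Proposition 2, followed by projection onto $D$, gives a nonexpansive extension $g_p:X\to D$ that is constant on this ball.

Countably many such balls, with centres $p_k$, cover $X\setminus W$. Set $G=\sum_{k\geqslant1}2^{-k}g_{p_k}$. Then $G:X\to D$ is a nonexpansive extension of $g$, and its Lipschitz constant is less than $1$ near each point outside $W$. Consequently $G$ satisfies (5) on all of $X$. Indeed, either both points lie in $W$, or the segment joining them contains a subsegment that $G$ strictly shortens.

For $x\in X$, the mapping $w\mapsto2x-G(w)$ sends the compact convex set $2x-D$ into itself. It has a fixed point $w(x)$, which is unique by (5). Uniqueness and compactness of $D$ show that $w(\cdot)$ is continuous. Put $\tilde A(x)=w(x)-x$. Then $\tilde A$ extends $A$. Since $2x=w+G(w)$ and $2\tilde Ax=w-G(w)$,

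$$4\langle\tilde Ax-\tilde Ax',x-x'\rangle=\|w-w'\|^2-\|G(w)-G(w')\|^2>0\qquad(x\neq x').\tag{6}$$

If $A$ is Lipschitz and strongly monotone, then $g$ has a Lipschitz constant less than $1$, and Proposition 2 gives $G:X\to D$ with the same constant. Both $\|x-x'\|$ and $\|\tilde Ax-\tilde Ax'\|$ are at most $\|w-w'\|$, so (6) proves the last assertion. □

The next construction compares the intended solutions in pairs, in the spirit of the symmetric games behind maximal lotteries [8]. This time the feasible set is fixed. It is the Hilbert cube

$$Q=\{x\in\ell_2\mid0\leqslant x_n\leqslant2^{-n}\ \ \forall n\}.$$

**THEOREM 3.** *Let $f$ map $\Delta$ onto a metric space $P$. The following assertions are equivalent.*

(a) *$f$ is continuous and has convex fibres.*

(b) *For some topological embedding $z$ of $P$, the mapping $z\circ f$ is the solution mapping of a continuous strictly monotone VVI on a compact convex subset of a Hilbert space.*

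(c) *Assertion* (b) *holds with $K=Q$.*

*Proof.* Only (a) $\Rightarrow$ (c) remains to be shown. Enumerate the rational vectors $c^k\in R^m$ and put

$$O_k^+=P\setminus f(\{\lambda\mid\langle c^k,\lambda\rangle\leqslant1\}),\qquad O_k^-=P\setminus f(\{\lambda\mid\langle c^k,\lambda\rangle\geqslant-1\}).$$

These two sets are open and disjoint. Distinct fibres are disjoint compact convex sets, so every pair $p\neq q$ satisfies $p\in O_k^+$, $q\in O_k^-$ for some $k$.

Choose continuous $u_k,v_k:P\to[0,1]$ that are positive exactly on $O_k^+$ and $O_k^-$, respectively. Group the coordinates of $\ell_2$ in consecutive pairs and define

$$z(p)=\bigl(4^{-k}u_k(p),\ 4^{-k}v_k(p)\bigr)_{k\geqslant1}.$$

This is a continuous injection of the compact space $P$ into $Q$. With $\varepsilon_k=2^{-k}/(1+\|c^k\|)$, define continuous mappings on $z(P)$ by

$$T_i(z(p))=\bigl(\varepsilon_kv_k(p)(-c_i^k-1),\ \varepsilon_ku_k(p)(c_i^k-1)\bigr)_{k\geqslant1}.$$

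Since $u_kv_k=0$, we have $\langle T_i(z(p)),z(p)\rangle=0$. For $p\neq q$ it follows that

$$\langle T_i(z(p))-T_i(z(q)),z(p)-z(q)\rangle=2\sum_k\varepsilon_k4^{-k}\bigl(u_k(p)v_k(q)+u_k(q)v_k(p)\bigr)>0.$$

By Lemma 2, each $T_i$ extends to a continuous strictly monotone mapping on $\ell_2$.

Let $p=f(\lambda)$. If $u_k(p)>0$, then $\langle c^k,\lambda\rangle>1$, and if $v_k(p)>0$, then $\langle c^k,\lambda\rangle<-1$. Thus all coordinates of $T_\lambda(z(p))$ are non-negative, and

$$\langle T_\lambda(z(p)),y-z(p)\rangle=\langle T_\lambda(z(p)),y\rangle\geqslant0\qquad\forall y\in Q.$$

By strict monotonicity, $S(\lambda)=\{z(p)\}$. □

**REMARK 3.** Theorem 3 has no analogue in vector optimization, as the classical pinwheel shows. Let $m=3$ and let $p_1,p_2,p_3$ span a small triangle near the centre of $\Delta$. With indices modulo $3$, consider the pairwise disjoint segments

$$A_j=\bigl[(3p_j+p_{j+1})/4,\ 2p_{j+1}-p_j\bigr].$$

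Suppose that, for some vector function $\psi$, distinct points $x^j$ uniquely minimize $\langle\lambda,\psi(\cdot)\rangle$ for $\lambda\in A_j$. Then $g_j(\lambda)=\langle\lambda,\psi(x^{j+1})-\psi(x^j)\rangle$ is positive on $A_j$ and negative on $A_{j+1}$. This gives

$$g_j(p_j)<2g_j(p_{j+1}),\qquad g_j(p_{j+2})<-3g_j(p_{j+1}).$$

So every $g_j$ is negative at the centroid of the triangle, although $g_1+g_2+g_3=0$.

With four criteria, the difference is visible in the solution set itself.

**COROLLARY 2.** *Up to homeomorphism, the solution sets of continuous strictly monotone VVIs with $m$ criteria on compact convex subsets of Hilbert spaces are exactly the metric images of $\Delta$ under continuous mappings with convex fibres. For $m=4$, one of them is not homeomorphic to the Pareto set of any four continuous strictly convex functions on a compact convex set.*

*Proof.* The first assertion follows from Theorem 3 and Proposition 1.

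Following a proposal of Bing, Armentrout [1] constructed an upper semicontinuous decomposition of $R^3$ into points and straight segments, the segments lying in a bounded set, whose quotient $M$ is not homeomorphic to $R^3$. Place the segments in a compact part of the interior of the tetrahedron $\Delta$. The quotient $P$ of $\Delta$ is a solution set, and it contains a copy of $M$.

Suppose $M$ embeds in $R^3$. It is then a finite-dimensional cell-like quotient of $R^3$, hence a generalized $3$-manifold [7]. By invariance of domain for generalized manifolds [18], its image is open, so $M$ is a $3$-manifold. But a cellular quotient of a $3$-manifold that is itself a $3$-manifold is homeomorphic to the original one [2]. This contradiction shows that $P$ does not embed in $R^3$.

On the other hand, four strictly convex objectives are jointly injective on their Pareto set, and no two Pareto values differ by a nonzero multiple of $e$. A compact Pareto set therefore embeds in $R^4/Re\cong R^3$. □

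We now ask how many variables are needed. Let $A_1,\dots,A_k$ be pairwise disjoint nonempty closed convex subsets of $\Delta$. A VVI with a single-valued solution mapping $f$ *realizes* this family if $f(\lambda)=f(\mu)$ holds exactly when $\lambda=\mu$ or both points lie in the same $A_j$. We first treat a single set.

**LEMMA 3.** *For each nonempty closed convex $A\subseteq\Delta$ there is a Lipschitz mapping $h:\Delta\to R^m$ that vanishes on $A$ and has the following properties.*

(i) *$\langle h(\lambda)-h(\mu),\lambda\rangle\geqslant\|h(\lambda)-h(\mu)\|^2$ for all $\lambda,\mu\in\Delta$.*

(ii) *For each open neighbourhood $V$ of $A$ there is $\kappa>0$ with $\|h(\lambda)-h(\mu)\|\geqslant\kappa\|\lambda-\mu\|$ for all $\lambda\in\Delta\setminus V$ and $\mu\in\Delta$.*

*Proof.* Enumerate the rational vectors $c^r$ with $\|c^r\|<1$ and $\langle c^r,\cdot\rangle<0$ on $A$. Choose $\varepsilon_r>0$ with $\sum_r\varepsilon_r\leqslant1/(16m)$. Put $s_r(\lambda)=\max\{\langle c^r,\lambda\rangle,0\}$ and

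$$h=\sum_r\varepsilon_r(2s_rc^r-s_r^2e),\qquad d(\lambda,\mu)=\sum_r\varepsilon_r\bigl(s_r(\lambda)-s_r(\mu)\bigr)^2.$$

Since $\langle c^r,\lambda\rangle\leqslant s_r(\lambda)$,

$$\langle h(\lambda)-h(\mu),\lambda\rangle=\sum_r\varepsilon_r\bigl(s_r(\lambda)^2-2s_r(\mu)\langle c^r,\lambda\rangle+s_r(\mu)^2\bigr)\geqslant d(\lambda,\mu).\tag{7}$$

Also $0\leqslant s_r\leqslant1$, so the Cauchy–Schwarz inequality gives

$$\|h(\lambda)-h(\mu)\|\leqslant4\sqrt m\sum_r\varepsilon_r|s_r(\lambda)-s_r(\mu)|\leqslant d(\lambda,\mu)^{1/2}.$$

This proves (i) and the Lipschitz property.

If $\lambda\notin A$, some $m$ linearly independent vectors $c^r$ satisfy $\langle c^r,\lambda\rangle>0$. Hence $d(\lambda,\mu)>0$ for $\mu\neq\lambda$, and on pairs of points near $\lambda$ the function $d$ dominates a positive multiple of the squared distance. By compactness, $d(\lambda,\mu)\geqslant\kappa\|\lambda-\mu\|^2$ for $\lambda\notin V$. Adding (7) to its version with $\lambda$ and $\mu$ interchanged gives $\langle h(\lambda)-h(\mu),\lambda-\mu\rangle\geqslant2d(\lambda,\mu)$, and (ii) follows. □

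**THEOREM 4.**

(i) *Every family of $k$ pairwise disjoint nonempty closed convex subsets of $\Delta$ is realized by a Lipschitz strongly monotone VVI on a compact convex subset of $R^{(m+3)k}$.*

(ii) *If $m\geqslant4$ and $k>6$, there is a family of $2k$ disjoint polygons that no strictly monotone VVI in $R^n$ with $n<k/6$ realizes.*

(iii) *If $m\geqslant4$, some continuous mapping with convex fibres has no finite-dimensional realization in the sense of Theorem* 3(b).

*Proof.* (i) Write $A_j^\eta$ for the open $\eta$-neighbourhood of $A_j$ in $\Delta$. Fix $\eta>0$ so that the sets $A_j^{3\eta}$ have disjoint closures. Choose:

- mappings $h^j$ for the sets $A_j$, as in Lemma 3;
- vectors $c^{jl}=-c^{lj}$, $j\neq l$, with $\langle c^{jl},\cdot\rangle\geqslant1$ on $A_j^{3\eta}$;
- Lipschitz functions $u_j:\Delta\to[0,1]$ equal to $1$ on $A_j^{2\eta}$ and to $0$ outside $A_j^{3\eta}$;
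- Lipschitz functions $\rho_j:\Delta\to[0,1]$ equal to $0$ on $\bigcup_{l\neq j}A_l^\eta$ and to $1$ outside $\bigcup_{l\neq j}A_l^{2\eta}$.

Define $z:\Delta\to R^{(m+3)k}$ by

$$z=\bigl(\rho_j,\ \rho_jh^j,\ \rho_j\|h^j\|^2,\ u_j\bigr)_{j=1}^k.$$

This mapping is Lipschitz and is constant on each $A_j$. Put

$$a_i(\lambda,\mu)=\sum_j\rho_j(\lambda)\rho_j(\mu)\bigl(h_i^j(\lambda)-h_i^j(\mu)-\|h^j(\lambda)-h^j(\mu)\|^2\bigr)+\sum_{j\neq l}u_j(\lambda)u_l(\mu)(c_i^{jl}-1).$$

Expanding the squares shows that $a_i(\lambda,\mu)=\langle M_iz(\lambda),z(\mu)\rangle$ for a constant matrix $M_i$. As $a_i(\lambda,\lambda)=0$, the quantity $\langle M_i(z(\lambda)-z(\mu)),z(\lambda)-z(\mu)\rangle$ equals

$$D(\lambda,\mu)=2\sum_j\rho_j(\lambda)\rho_j(\mu)\|h^j(\lambda)-h^j(\mu)\|^2+2\sum_{j\neq l}u_j(\lambda)u_l(\mu).$$

We claim that $D(\lambda,\mu)\geqslant\kappa\|z(\lambda)-z(\mu)\|^2$ for some $\kappa>0$. If $\lambda\in A_j^{2\eta}$ and $\mu\in A_l^{2\eta}$ with $j\neq l$, then $D\geqslant2$, and $z$ is bounded. Otherwise there is an index $j$ such that both points lie outside $\bigcup_{l\neq j}A_l^{2\eta}$, and then

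$$D(\lambda,\mu)\geqslant2\|h^j(\lambda)-h^j(\mu)\|^2.$$

On $A_j^\eta$, the only nonzero block of $z$ is $(1,h^j,\|h^j\|^2,1)$, which is a Lipschitz function of $h^j$. This settles the case where both points lie in $A_j^\eta$. If one of them does not, use Lemma 3(ii) and the Lipschitz property of $z$. The claim follows.

The same cases show that $D(\lambda,\mu)>0$, and hence $z(\lambda)\neq z(\mu)$, unless $\lambda=\mu$ or both points lie in one $A_j$.

By the claim, $M_i$ is strongly monotone on $z(\Delta)$. Lemma 2 extends this restriction to a Lipschitz strongly monotone mapping $T_i$. Let $K=\operatorname{conv}z(\Delta)$. Lemma 3(i) and the choice of $c^{jl}$ give

$$\langle T_\lambda(z(\lambda)),z(\mu)-z(\lambda)\rangle=\sum_i\lambda_ia_i(\lambda,\mu)\geqslant0\qquad\forall\mu\in\Delta.$$

Therefore $S(\lambda)=\{z(\lambda)\}$.

(ii) We perturb two families of planar sets that touch on a saddle surface. In $R^3$, with coordinates $\xi_1,\xi_2,\xi_3$, put $p_{ij}=(i,j,j^2-i^2)$ for $1\leqslant i,j\leqslant k$. Given $\delta\in(0,1)$ and numbers $|s_{ij}|<\frac14$, set

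$$p_{ij}^\pm=p_{ij}+(0,0,\delta)\pm\tfrac14(0,1,2j+s_{ij}),$$

$$A_i=\operatorname{conv}\{p_{ij}^\pm\mid1\leqslant j\leqslant k\},\qquad B_j=\operatorname{conv}\{p_{ij}\mid1\leqslant i\leqslant k\}.$$

These polygons are pairwise disjoint. Indeed, $A_i$ lies in the plane $\xi_1=i$, and $B_j$ lies in the convex set $\{\xi_2=j,\ \xi_3\leqslant j^2-\xi_1^2\}$. The affine function

$$\xi_3-(j^2-i^2)-(2j+s_{ij})(\xi_2-j)$$

is non-positive on $B_j\cap\{\xi_1=i\}$. It is positive on $A_i$, because its value at $p_{i,j+d}^\pm$ is

$$\delta+d^2-s_{ij}d\pm\tfrac14(2d+s_{i,j+d}-s_{ij})\geqslant\delta.$$

All these polygons lie in a box independent of $s$ and $\delta$. Fix an affine identification of $R^3$ with the affine hull of the first four vertices of $\Delta$ that puts this box inside $\Delta$.

Suppose that a strictly monotone VVI in $R^n$ has the solution $x^i$ for all weights in $A_i$ and the solution $y^j$ for all weights in $B_j$, with $x^i\neq y^j$. The affine function

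$$g_{ij}(\lambda)=\sum_{l=1}^4\lambda_l\langle T_l(x^i),y^j-x^i\rangle$$

is non-negative on $A_i$. For $\lambda\in B_j$, strict monotonicity gives

$$g_{ij}(\lambda)<\langle T_\lambda(y^j),y^j-x^i\rangle\leqslant0.$$

Let $\beta_{ij}$ and $\gamma_{ij}$ be the coefficients of $\xi_2$ and $\xi_3$ in $g_{ij}$. From $g_{ij}(p_{ij}^\pm)>g_{ij}(p_{ij})$ we get $4\delta\gamma_{ij}>|\beta_{ij}+\gamma_{ij}(2j+s_{ij})|$. Hence $\gamma_{ij}>0$ and

$$\bigl|(-\beta_{ij}/\gamma_{ij}-2j)-s_{ij}\bigr|<4\delta\qquad\text{for all }i,j.\tag{8}$$

The $k^2$ numbers $-\beta_{ij}/\gamma_{ij}-2j$ are rational functions of the $6nk$ coordinates of the vectors $x^i$, $y^j$ and $T_l(x^i)$, $l\leqslant4$. These functions do not depend on $s$ or $\delta$. If $n<k/6$, they are algebraically dependent. So there is a proper algebraic subset of $R^{k^2}$ that contains their values for all such $n$. Choose $s$ outside this closed, nowhere dense set, and then choose $\delta$ so small that (8) is impossible.

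(iii) The identification in (ii) can put the box inside any prescribed relatively open ball of the face. Place the families for $k=7,8,\dots$ in disjoint balls with radii tending to zero, and make all remaining points of $\Delta$ singletons. The diameters of the nontrivial sets tend to zero, so the decomposition is upper semicontinuous and its quotient is compact and metrizable [7]. The quotient mapping has convex fibres. By the argument in (ii), a realization in $R^n$ would satisfy $n\geqslant k/6$ for all $k>6$. □

**REMARK 4.** For fixed $m\geqslant4$, the worst-case dimension for $k$ sets is thus of exact order $k$. We do not know its order for $m=3$. Nor do we characterize the solution mappings of strongly monotone problems with infinitely many nontrivial fibres.

## 4. Applications to Network and Migration Equilibria

We use the **vector network equilibrium model** of [13, Section 3]. Each O-D pair has a fixed demand, and each arc has a positive cost vector in $R^m$ that may depend on all arc flows. Call a feasible flow a *$\lambda$-equilibrium* if it uses only paths of least $\lambda$-weighted cost. These flows form the set $S(\lambda)$ of the associated VVI, and they are vector equilibria by [13, Theorem 3].

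If the costs are strictly monotone in each criterion, the weights leading to different flows form disjoint convex sets. The first assertion below shows that any finite family of disjoint polytopes arises in this way. The second shows that mere monotonicity also permits arbitrary overlaps.

**THEOREM 5.** *Let $A_1,\dots,A_k$ be nonempty polytopes in $\Delta$.*

(i) *Suppose they are pairwise disjoint. Then there is a network of parallel arcs, with positive affine costs that are strongly monotone in each criterion, in which the $\lambda$-equilibrium puts the whole demand on arc $j\leqslant k$ if and only if $\lambda\in A_j$.*

(ii) *Suppose they cover $\Delta$. Then there is a network with positive affine costs, monotone in each criterion, whose first O-D pair is joined by $k$ parallel arcs and which has the following property. The $\lambda$-equilibrium flows of the first pair are exactly its feasible flows supported on $\{j\mid\lambda\in A_j\}$, and the flows of all other pairs are the same in all $\lambda$-equilibria, for all $\lambda$.*

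*Proof.* Write $A_j=\{\lambda\in\Delta\mid\langle d^r,\lambda\rangle\geqslant0,\ r\in I_j\}$, where the finite index sets $I_j$ are disjoint from each other and from $\{1,\dots,k\}$. Let $I$ be their union. All demands equal $1$, and $M$ denotes a constant large enough to make all costs positive.

(i) Index the arcs by $\{1,\dots,k\}\cup I$. Choose vectors $c^{ab}=-c^{ba}\in R^m$ as follows. For distinct $j,l\leqslant k$, let $\langle c^{jl},\cdot\rangle\geqslant1$ on $A_j$. Put $c^{jr}=e+d^r$ for $r\in I_j$, put $c^{jr}=e$ for $r\in I\setminus I_j$, and put $c^{rr'}=0$ for $r,r'\in I$. Give arc $b$ the cost vector

$$(M+h_b)e+\sum_ah_ac^{ab},$$

where $h$ is the flow. In each criterion the linear part is the identity plus a skew-symmetric matrix, so it is strongly monotone.

When the whole demand uses arc $j$, that arc has weighted cost $M+1$, and each other arc $b$ has weighted cost $M+\langle c^{jb},\lambda\rangle$. This flow is a $\lambda$-equilibrium if and only if $\langle c^{jb},\lambda\rangle\geqslant1$ for all $b\neq j$, that is, if and only if $\lambda\in A_j$.

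(ii) Let $h_1,\dots,h_k$ be the flows of the first pair. For each $r\in I_j$, add a separate O-D pair with two arcs, carrying $1-y_r$ and $y_r$. Give these arcs the costs $Me$ and $(M+y_r)e+h_jd^r$, respectively. Give arc $j$ of the first pair the cost

$$Me-\sum_{r\in I_j}y_rd^r.$$

Each criterion then satisfies the identity (4), with $h$ in place of $x$.

A flow with $y=0$ is a $\lambda$-equilibrium if and only if $h_j\langle d^r,\lambda\rangle\geqslant0$ for all $j$ and $r\in I_j$. This says that $h_j>0$ only if $\lambda\in A_j$. Such a flow exists because the $A_j$ cover $\Delta$. As in the proof of Theorem 1, identity (4) now forces $y=0$ in every $\lambda$-equilibrium. □

The asymmetric interaction between arcs is essential in (i). If each criterion is the gradient of a strictly convex function, as it is for separable continuous strictly increasing costs on parallel arcs, then the $\lambda$-equilibrium uniquely minimizes a weighted potential. Remark 3 then rules out a family of only three segments.

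Assertion (i) carries over to the **vector migration model** of [13]. Take one origin with unit population and one initially empty destination for each arc. Use the arc costs as the migration costs from the origin. Give the origin utility $0$, and give all destinations the same constant utility, exceeding every migration cost in each criterion. For every $\lambda$, the whole population then leaves the origin, and the weighted problem reduces to the parallel-arc problem. Hence the sets of weights for which everyone moves to destinations $1,\dots,k$ can be any $k$ pairwise disjoint nonempty polytopes in $\Delta$.
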